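# Union support recovery with random coefficients: a K-th power law for arbitrary designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare block $\ell_1/\ell_2$ regularization with the Lasso for recovering the union of the supports of $K$ linear regressions that share a design matrix. Our only condition on the design is that the relevant columns be linearly independent. Suppose that the regressions have a common support, independent Gaussian coefficients and Gaussian noise. Let $\delta$ be the probability that the Lasso, applied to one regression, fails to recover the signed support with a fixed slack $\gamma$ in its dual constraints. We prove that the block estimator fails with probability at most $(C_\gamma\delta)^K$, where $C_\gamma$ depends on $\gamma$ alone. The exponent is optimal. Under partial overlap, the exponent of $\delta$ becomes the least number of tasks sharing a relevant covariate, and $\delta$ refers to a regression supported on the whole union. Companion results treat fixed magnitudes with random signs, under a minimum-signal condition, and noiseless recovery. The main tool is a hypercontractive inequality between the sphere and the discrete cube.

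## 1 Introduction

Block norms let several regression problems pool their evidence about which covariates matter [3]. The basic theoretical question is how much this pooling gains over the Lasso, and whether it can do damage.

Obozinski, Wainwright and Jordan [1, 2] studied this question for Gaussian designs with bounded spectrum and mutual incoherence. For the standard Gaussian ensemble, they found that $\ell_1/\ell_2$ regularization needs no more samples than the Lasso, and needs $K$ times fewer for orthogonal tasks. They closed by asking how far the absence of harm extends to other covariances. Later analyses [5–9] also work within particular families of designs.

Two kinds of results are known for general designs in the noiseless problem. First, $\ell_1$ minimization recovers *all* vectors on a support exactly when $\ell_1/\ell_2$ minimization recovers all matrices on it [10, 11], although either can win on an individual instance [12]. Second, there are average-case bounds [13, 14]. The closest to our work is due to Eldar and Rauhut [14]. They assume that every irrelevant column has regression coefficients on the relevant ones of Euclidean norm at most $\alpha<1$, and bound the failure probability by $p\,e^{-c(\alpha)K}$, where $p$ is the number of covariates. For fixed $\alpha$ this requires $K\gtrsim\log p$, and it makes no comparison with the actual performance of the Lasso.

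In this paper we make that comparison directly. We use the model
$$Y=XB^*+W,\qquad X\in\mathbb R^{n\times p},\quad B^*\in\mathbb R^{p\times K},\tag{1}$$
and the program
$$\min_{B}\ \Big\{\tfrac12\|Y-XB\|_F^2+\Lambda\|B\|_{\ell_1/\ell_2}\Big\},\tag{2}$$
which is the Lasso when $K=1$. As in [14, 16], the nonzero coefficients are random.

For Gaussian coefficients on a common support, our main result reads
$$\mathbb P[\text{block estimator fails}]\le\big(C_\gamma\,\mathbb P[\text{Lasso does not succeed with slack }\gamma]\big)^K.$$
Up to a constant factor per task, the block estimator fails no more often than all $K$ Lassos do *simultaneously*. Neither the dimensions nor the conditioning of the design enters the constant. Error probabilities can also be reduced by running a single-task solver repeatedly [15]. Here the reduction is a property of the convex program itself, and a refined form of it applies even when the Lasso almost always fails.

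Section 2 states the results and their consequences, and Section 3 proves the main theorem. Section 4 gives examples that delimit it. The companion results are proved in the appendices.

### 1.1 Notations

The columns of $X$ are $x_j$ and the rows of $B^*$ are $\beta_i$. The set $S$ of nonzero rows has size $s$. The norm $\|B\|_{\ell_1/\ell_2}$ is the sum of the Euclidean norms of the rows, and $\|\cdot\|$ is the Euclidean norm. For $i\in S$ put $\zeta_i=\beta_i/\|\beta_i\|$, and let $Z$ be the matrix with these rows. We write $\Omega=(X_S^TX_S)^{-1}$, and $\Pi^\perp$ for the projection onto the orthogonal complement of the range of $X_S$. Program (2) *fails* unless it has a unique solution and that solution has row support $S$.

## 2 Main result and some consequences

The noise is $W=\sigma G$, where $\sigma\ge0$ and $G$ is a standard Gaussian matrix independent of $B^*$. We assume:

**(A0) Design.** $X$ and $S$ are fixed, and $X_S$ has full column rank.

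**(A1) Coefficients.** Each $i\in S$ has a scale $\tau_i>0$ and a set of tasks $T_i\subseteq\{1,\dots,K\}$ with $|T_i|\ge m$, where $m\ge2$ is an integer. The entries $B^*_{ik}$ with $i\in S$ and $k\in T_i$ are independent $N(0,\tau_i^2)$. All other entries vanish.

The case $m=K$ is that of a common support.

### 2.1 Statement of main result

Our benchmark is the Lasso with parameter $\lambda>0$, applied to the *reference regression*
$$y=X_Sb+\sigma g,\qquad b_i\sim N(0,\tau_i^2),\quad g\sim N(0,I_n),$$
with all variables independent. When $m=K$, this is just one of the $K$ tasks.

We say that this Lasso *succeeds with slack* $\gamma$ if it has a solution with the correct signed support whose residual has inner product at most $(1-\gamma)\lambda$, in absolute value, with every $x_j$, $j\notin S$. Let $\delta$ be the probability that it does not.

The vector $z=\operatorname{sign}(b)$ is uniform on $\{\pm1\}^S$. For $j\notin S$ put $a_j=\Omega X_S^Tx_j$ and $c_j=(\sigma/\lambda)\Pi^\perp x_j$, and define
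$$e=\Omega(\sigma X_S^Tg-\lambda z),\qquad v_j(z,g)=\langle a_j,z\rangle+\langle c_j,g\rangle.\tag{3}$$
By the optimality conditions, success with slack $\gamma$ means exactly that $\operatorname{sign}(b+e)=z$ and $|v_j|\le1-\gamma$ for all $j\notin S$. Hence the probabilities
$$\delta_S=\mathbb P[\operatorname{sign}(b+e)\ne z],\qquad \delta_J=\mathbb P\Big[\max_{j\in J}|v_j|>1-\gamma\Big]\quad(J\subseteq S^c)$$
are all at most $\delta$.

**Theorem 1.** *For each $\gamma\in(0,1)$ there is a constant $C_\gamma$, depending only on $\gamma$, with the following property. Under (A0) and (A1), program (2) with $\Lambda=\sqrt m\,\lambda$ satisfies:*

*(a) $\mathbb P[\text{failure}]\le C_\gamma^K\delta^m$. For a common support, this bound is $(C_\gamma\delta)^K$.*

*(b) For every partition $\mathcal J$ of $S^c$,*
$$\mathbb P[\text{failure}]\le C_\gamma^K\Big(\delta_S^m+\sum_{J\in\mathcal J}\delta_J^m\Big).$$

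**Remarks.** The proof gives $\log C_\gamma=O(\gamma^{-2}\log(2/\gamma))$. This is large, so the theorem is mainly a statement about exponents and thresholds. Also, $\delta_S$ is small only when all $s$ Gaussian coefficients of the reference regression are likely to exceed their estimation errors. This requires a strong signal, as Lemma 4 quantifies.

### 2.2 Some consequences of Theorem 1

With a common support and Gaussian coefficients, no design distribution has to be excluded in order to rule out harm.

**Corollary 1 (No harm).** *Assume (A1) with $m=K$. Let $X$ have any distribution, independent of the coefficients and noise. Let $\bar\delta$ be the overall probability that $X_S$ is rank deficient or the Lasso does not succeed with slack $\gamma$. Then (2) with $\Lambda=\sqrt K\lambda$ fails with probability at most $C_\gamma\bar\delta$, for every $K\ge2$.*

*Proof.* Condition on $X$, setting $\delta=1$ if $X_S$ is rank deficient, and use $\min\{1,t^K\}\le t$. ∎

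Part (b) lets us raise to the $K$-th power *before* summing over covariates. Take $m=K=o(\log p)$, and partition $S^c$ into singletons. The block estimator is then consistent whenever, for some fixed $\nu>0$,
$$\delta_S\to0\qquad\text{and}\qquad\max_{j\notin S}\delta_{\{j\}}\le2p^{-(1+\nu)/K}.\tag{4}$$
The corresponding union bound for the Lasso needs $\delta_{\{j\}}\ll1/p$. This accounts for the $K$-fold gain in [1], including its constant.

**Corollary 2 (Standard Gaussian design).** *Let $X$ have independent $N(0,1)$ entries and assume (A1) with $m=K$. Suppose that $p\to\infty$, $K=o(\log p)$, $\log p=o(s)$, $\sigma^2n^2=o(\lambda^2s)$, and $\delta_S\to0$ in probability. If $n\ge(2+\nu)(s/K)\log p$ for a fixed $\nu>0$, then (2) with $\Lambda=\sqrt K\lambda$ recovers $S$ with probability tending to one.*

*Proof.* Given $X_S$, we have $a_j\sim N(0,\Omega)$. Since $s=o(n)$, the largest eigenvalue of $\Omega$ is $(1+o_P(1))/n$. Chi-squared concentration then gives
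$$\max_{j\notin S}\big(\|a_j\|^2+\|c_j\|^2\big)\le(1+o_P(1))\,s/n.$$
The sub-Gaussian tail bound yields $\delta_{\{j\}}\le2\exp\{-(1-o_P(1))(1-\gamma)^2n/(2s)\}$ uniformly in $j$. For small fixed $\gamma$, condition (4) follows, with a smaller $\nu$. ∎

### 2.3 Two companion results

The exponent in Theorem 1 comes from the following property of the row directions:
$$\mathbb E\,e^{t\langle\zeta_i,u\rangle}\le\cosh(t/m)^m\qquad\text{for all }t\in\mathbb R,\ \|u\|=1.\tag{5}$$
Appendix A shows that (5) also holds when the entries of $B^*$ have arbitrary fixed magnitudes and independent uniform signs. In that case $m=\min_{i\in S}\|\beta_i\|^2/\|\beta_i\|_\infty^2$.

**Theorem 2.** *Assume (A0). Suppose that the $\zeta_i$ are independent and satisfy (5) for some real $m\ge1$. Put $A=\max\{1,\max_j\|a_j\|_1\}$, and suppose that for some $t>0$, almost surely,*
$$\min_{i\in S}\|\beta_i\|\ge\frac{16A}{\gamma}\max_{i\in S}\Big(\sqrt m\,\lambda\sum_l|\Omega_{il}|+\sigma\sqrt{\Omega_{ii}}\,(\sqrt K+t)\Big).$$
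*Then, for every partition $\mathcal J$ of $S^c$, program (2) with $\Lambda=\sqrt m\,\lambda$ fails with probability at most $se^{-t^2/2}+C_\gamma^K\sum_{J\in\mathcal J}\delta_J^m$.*

Without noise, one can instead minimize $\|B\|_{\ell_1/\ell_2}$ subject to $XB=XB^*$. This can succeed even when the conditions $|v_j|\le1$ are violated. For $K=1$, a vector with signs $z$ on $S$ is the unique minimizer exactly when $N(z)<1$, where
$$N(z)=\sup\{\langle z,h_S\rangle:\ Xh=0,\ \|h_{S^c}\|_1\le1\}.$$

**Theorem 3.** *Assume (A0) and let $\gamma\in(0,1)$. Suppose that $\delta_0:=\mathbb P[N(z)>1-\gamma]\le1/40$ for uniform signs $z$. Then the probability that $B^*$ is not the unique solution of the constrained program is at most*

*(a) $7\delta_0/\gamma^2$, if $B^*$ is obtained from any fixed matrix with row support $S$ by multiplying its rows by independent uniform signs;*

*(b) $(2\delta_0^{c\gamma^2})^K$ for an absolute constant $c>0$, if (A1) holds with $m=K$.*

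## 3 Proof of Theorem 1

Throughout, set $\eta=\gamma/4$, $\rho=1-\eta$ and $r=4/\eta^2$.

**High-level proof outline.** We begin with the primal-dual witness of [1, 4]. If the witness violates a dual constraint, it does so along some direction $u\in\mathbb R^K$. We round the numbers $\langle\zeta_i,u\rangle$ to random signs. With probability bounded below, these signs violate a constraint of the reference Lasso. The rounding maps $L^r$ into $L^{mr}$ with norm at most one, and this turns a probability $\delta$ into $\delta^m$.

Bounding probabilities through the hypercontractivity of a channel is a classical idea [17–19]. The inequality for this particular channel is Lemma 6.

### 3.1 Construction of primal-dual witness

Let $\widehat B$ solve (2) under the constraint $\widehat B_{S^c}=0$. There is a subgradient $\widehat Z$ of the block norm at $\widehat B_S$ such that
$$U:=\widehat B_S-B_S^*=\Omega(\sigma X_S^TG-\sqrt m\,\lambda\widehat Z).\tag{6}$$
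For $j\notin S$, substitution gives
$$\widehat V_j:=\frac{(Y-X\widehat B)^Tx_j}{\Lambda}=V_j+\Delta^Ta_j,$$
where
$$V_j:=Z^Ta_j+\frac{G^Tc_j}{\sqrt m},\qquad\Delta:=\widehat Z-Z.$$

**Lemma 1.** *For all $i\in S$, $\|\Delta_i\|\le2\|U_i\|/\|\beta_i\|$. Moreover, if $\|U_i\|<\|\beta_i\|$ for all $i\in S$ and $\|\widehat V_j\|<1$ for all $j\notin S$, then (2) does not fail.*

*Proof.* If $\widehat\beta_i\ne0$, the first claim is the usual bound on the distance between two normalized vectors. If $\widehat\beta_i=0$, its right side equals 2, and the claim is trivial.

Under the stated conditions, $\widehat B$ has row support $S$ and satisfies the optimality conditions of (2). All solutions have the same fitted values, so the strict inequalities force every solution to vanish off $S$. Uniqueness follows from (A0). ∎

We need two elementary facts.

**Lemma 2.** *Under (A1), inequality (5) holds.*

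*Proof.* The vector $\zeta_i$ is uniform on the unit sphere of $\mathbb R^{T_i}$. The quantity $\cosh(t/k)^k$ decreases in $k$ and increases in $|t|$. So we may assume that $|T_i|=m$ and $u\in\mathbb R^{T_i}$.

Let $M(t)$ and $F(t)$ be the left and right sides of (5), and let $Lf=f''+(m-1)f'/t$ be the radial Laplacian. Since $\|\zeta_i\|=1$, we have $LM=M$. With $h=\tanh(t/m)$ and $t>0$,
$$LF=F\Big(h^2+\frac{1-h^2}{m}+\frac{(m-1)h}{t}\Big)\ge F,$$
because $\tanh y\ge y(1-\tanh^2y)$. Therefore
$$\big(t^{m-1}(F'M-FM')\big)'=t^{m-1}(M\,LF-F\,LM)\ge0.$$
It follows that $F/M$ is nondecreasing on $[0,\infty)$. This ratio is even and equals 1 at the origin. ∎

**Lemma 3.** *Let $\Xi$ be a sum of independent centered variables, each with kurtosis at most $\kappa$, where $\kappa\ge3$. Then $\mathbb E\,\Xi_+\ge(\mathbb E\,\Xi^2)^{1/2}/(2\sqrt\kappa)$ and $\mathbb P[\Xi\ge0]\ge1/(4\kappa)$.*

*Proof.* We may assume that $\Xi$ is not identically zero. Expanding the fourth power gives $\mathbb E\,\Xi^4\le\kappa(\mathbb E\,\Xi^2)^2$. By Hölder's inequality,
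$$2\,\mathbb E\,\Xi_+=\mathbb E|\Xi|\ge(\mathbb E\,\Xi^2)^{3/2}/(\mathbb E\,\Xi^4)^{1/2}.$$
This proves the first claim. The second follows from $(\mathbb E\,\Xi_+)^2\le\mathbb E\,\Xi^2\cdot\mathbb P[\Xi\ge0]$. ∎

### 3.2 Correct inclusion of supporting covariates

Define
$$d_i^2=\mathbb Ee_i^2=\sigma^2\Omega_{ii}+\lambda^2\sum_l\Omega_{il}^2,\qquad\mu=\sum_{i\in S}d_i/\tau_i.$$
We first show that success of the reference Lasso forces $\mu$ to be small.

**Lemma 4.** $\delta_S\ge\min\{1,\mu\}/2048$.

*Proof.* A sign error occurs at $i$ exactly when $|b_i|\le-z_ie_i$. By (3), $-z_ie_i=\lambda\Omega_{ii}+\Theta_i$, where $\Theta_i$ has the law of a linear combination of independent signs and Gaussians. Its variance is $d_i^2-\lambda^2\Omega_{ii}^2$. Jensen's inequality and Lemma 3 give
$$\mathbb E(-z_ie_i)_+\ge\max\Big\{\lambda\Omega_{ii},\ \frac{(d_i^2-\lambda^2\Omega_{ii}^2)^{1/2}}{2\sqrt3}\Big\}\ge\frac{d_i}4.$$
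Thus $\Phi=\sum_i(-z_ie_i)_+/\tau_i$ satisfies $\mathbb E\Phi\ge\mu/4$. Minkowski's inequality gives $\mathbb E\Phi^2\le\mu^2$. By the Paley–Zygmund inequality, $\mathbb P[\Phi\ge\mu/8]\ge1/64$.

The magnitudes $|b_i|$ are independent of each other and of $(z,g)$. They satisfy $\mathbb P[|b_i|>\tau_iy]\le e^{-y/2}$ for $y\ge0$. Given $(z,g)$, the probability of no sign error is therefore at most $e^{-\Phi/2}$. Hence $\delta_S\ge(1-e^{-\mu/16})/64$, which implies the claim. ∎

Let $U^0$ be the matrix (6) with $Z$ in place of $\widehat Z$, and set
$$R_i=\frac{\|U_i^0\|+\sqrt m\,d_i}{\|\beta_i\|},\qquad R=\sum_{i\in S}R_i.$$

**Lemma 5.** *If $R\le\eta/8$, then $\sum_i\|U_i\|/\|\beta_i\|\le\eta/4$ and $\sum_i\|\Delta_i\|\le\eta/2$. Moreover, $\mathbb P[R>\eta/8]\le(C/\gamma)^K\delta_S^m$ for an absolute constant $C$.*

*Proof.* Put $D=\sum_i\|U_i\|/\|\beta_i\|$. Lemma 1 gives $\sum_i\|\Delta_i\|\le2D$. Since $U=U^0-\sqrt m\,\lambda\Omega\Delta$ and $\lambda|\Omega_{il}|\le d_i$, we have
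$$\|U_i\|\le\|U^0_i\|+2\sqrt m\,d_iD.$$
So $D\le R+2RD$. If $R\le\eta/8$, this gives $D\le2R$ and proves the first claim.

By (5) and $\cosh y\le e^{y^2/2}$, we have $\mathbb Ee^{\langle h,U_i^0\rangle}\le e^{d_i^2\|h\|^2/2}$ for all $h\in\mathbb R^K$. Averaging over $h\sim N(0,I_K/(2d_i^2))$ gives
$$\mathbb E\exp\big(\|U_i^0\|^2/(4d_i^2)\big)\le2^{K/2}.$$
Since $y^K\le(2K/\mathrm e)^{K/2}e^{y^2/4}$ for $y\geq0$, the $L^K$ norm of $\|U_i^0\|$ is at most $2\sqrt Kd_i$. As $m\le K$, the numerator of $R_i$ has $L^m$ norm at most $3\sqrt Kd_i$.

This numerator depends only on $(Z,G)$, so it is independent of $\|\beta_i\|$. Bounding the density of $m$ Gaussian coordinates by its maximum gives $\mathbb P[\|\beta_i\|\le\tau_iy]\le(y\sqrt{\mathrm e/m})^m$. Consequently,
$$\mathbb P[R_i>y]\le(w_i/y)^m,\qquad w_i=5\sqrt{K/m}\;d_i/\tau_i.$$
Let $q=\mathbb P[R>\eta/8]$. Using $m\ge2$,
$$\frac{\eta q}8\le\sum_i\mathbb E\big[R_i\mathbf 1_{\{R>\eta/8\}}\big]\le\sum_i\int_0^\infty\min\{q,(w_i/y)^m\}\,dy\le2q^{1-1/m}\sum_iw_i.$$
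Thus $q\le(K/m)^{m/2}(80\mu/\eta)^m\le e^{K/2}(80\mu/\eta)^m$. If $\mu\le1$, apply Lemma 4. If $\mu>1$, then $\delta_S\ge1/2048$, and the claimed bound exceeds one for a large enough $C$. ∎

### 3.3 Correct exclusion of non-support

Let $\xi_i$, $i\in S$, be independent variables in $[-1,1]$ with $\mathbb Ee^{t\xi_i}\le\cosh(t/m)^m$ for all $t$. Let $w\sim N(0,I_n)$ be independent of them.

Given $(\xi,w)$, draw independent signs $z_i'$ with means $\rho\xi_i$. Independently, draw
$$g'\sim N\big(\rho w/\sqrt m,\ (1-\rho^2/m)I_n\big).$$
Define $Tf(\xi,w)=\mathbb E[f(z',g')\mid\xi,w]$.

**Lemma 6.** *For every real $m\ge1$ and every $f\ge0$,*
$$\|Tf(\xi,w)\|_{L^{mr}}\le\|f(z,g)\|_{L^r},$$
*where $z$ is a uniform sign vector and $g$ is an independent standard Gaussian vector.*

*Proof. One sign coordinate.* A nonnegative function of a uniform sign $\varepsilon$ is a multiple of $1+t\varepsilon$ with $|t|\le1$. We must show that
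$$\mathbb E(1+\rho t\xi_i)^{mr}\le\Big(\frac{(1+t)^r+(1-t)^r}2\Big)^m.\tag{7}$$
The hypotheses also hold for $-\xi_i$, so we may take $t\ge0$.

Suppose first that $t\ge\eta/2$. Then
$$\frac{1+\rho t}{1+t}\le1-\frac{\eta t}2\le1-\frac1r.$$
Hence $(1+\rho t\xi_i)^r\le(1+t)^r/2$ pointwise, and (7) follows.

Suppose now that $t<\eta/2$. Using $1+y\le e^y$ and the convexity of $\log\cosh$, the left side of (7) is at most
$$\cosh(\rho rt)^m\le\cosh(rt)^{\rho m}.$$
The bracket on the right side of (7) equals
$$(1-t^2)^{r/2}\cosh(r\operatorname{artanh}t)\ge(1-t^2)^{r/2}\cosh(rt).$$
It therefore suffices to prove
$$\eta\log\cosh(rt)\ge-\tfrac r2\log(1-t^2).$$
The right side is at most $0.6\,rt^2$, because $t\le1/8$. Since $\log\cosh y\ge0.4\min\{y^2,y\}$ for $y\geq 0$, the left side is at least $0.4\,rt\min\{\eta rt,\eta\}$. This is at least $0.8\,rt^2$, because $\eta r\ge2$ and $\eta\ge2t$. This proves (7).

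*The Gaussian coordinates.* Nelson's theorem [18] states that the Gaussian noise operator with correlation $\varrho$ is a contraction from $L^r$ to $L^q$ whenever $\varrho^2\le(r-1)/(q-1)$. This applies with $q=mr$, since
$$\frac{\rho^2}m\le\frac{1-1/r}m\le\frac{r-1}{mr-1}.$$

*Products.* Let $q\ge r$. Let $T_1,T_2$ be Markov operators acting on separate variables, each a contraction from $L^r$ to $L^q$ on nonnegative functions. With subscripts indicating the variable of integration,
$$\|T_1T_2f\|_{L^q}\le\big\|\,\|T_2f\|_{L^r_1}\big\|_{L^q_2}\le\big\|\,\|T_2f\|_{L^q_2}\big\|_{L^r_1}\le\|f\|_{L^r}.$$
The middle step is Minkowski's integral inequality. Induction over the coordinates completes the proof. ∎

**Lemma 7.** *Suppose that the $\zeta_i$ are independent and satisfy (5) with $m\ge1$. Then for every $J\subseteq S^c$,*
$$\mathbb P\Big[\max_{j\in J}\|V_j\|\ge1-\eta\Big]\le(3/\eta)^K(16/\eta)^{mr}\delta_J^m.$$

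*Proof.* Take an $\eta$-net of the unit sphere of $\mathbb R^K$ with at most $(3/\eta)^K$ points. On the event in question, some net point $u$ satisfies
$$\max_{j\in J}\langle V_j,u\rangle\ge(1-\eta)^2.\tag{8}$$
Fix $u$. We apply Lemma 6 with $\xi=Zu$, $w=Gu$, and $f$ the indicator of $\{\max_{j\in J}|v_j|>1-\gamma\}$.

Condition on a value of $(\xi,w)$ for which (8) holds, and choose a maximizing $j$. The conditional mean of $v_j(z',g')$ is
$$\rho\langle a_j,\xi\rangle+\rho\langle c_j,w\rangle/\sqrt m=\rho\langle V_j,u\rangle\ge(1-\eta)^3>1-\gamma.$$
A sign with mean $y\in[-\rho,\rho]$ has kurtosis $(1+3y^2)/(1-y^2)\le4/\eta$. By Lemma 3, $v_j(z',g')$ is at least its conditional mean with conditional probability at least $\eta/16$.

Thus $Tf\ge\eta/16$ on the event (8). By Markov's inequality and Lemma 6, this event has probability at most
$$(16/\eta)^{mr}\|f\|_{L^r}^{mr}=(16/\eta)^{mr}\delta_J^m.$$
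Summing over the net proves the lemma. ∎

**Completing the proof.** Suppose that some entry of some $a_j$ exceeds 1 in absolute value. By symmetry, $\mathbb P[|v_j|>1]\ge1/2$, so (b) is trivial once $C_\gamma\ge2$. We may therefore assume that $\|a_j\|_\infty\le1$ for all $j$.

If $R\le\eta/8$ and $\max_j\|V_j\|<1-\eta$, then Lemma 5 gives $\|U_i\|<\|\beta_i\|$ and
$$\|\widehat V_j\|\le\|V_j\|+\sum_i\|\Delta_i\|<1.$$
By Lemma 1, the program does not fail. Lemma 5 bounds the probability that the first condition is violated. Lemmas 2 and 7, summed over $J\in\mathcal J$, do the same for the second. As $m\le K$, this proves (b). Part (a) follows by taking a single block and doubling $C_\gamma$. ∎

## 4 Examples

The three examples below are noiseless. In each, $X_S$ has orthonormal columns, so a solution of (2) with row support $S$ must have $\widehat Z=Z$.

**The exponent is optimal.** Take $n=p=s=1$, $X=1$ and $|T_1|=m$. Then $\delta=\mathbb P[|b_1|\le\lambda]$. The block estimator fails whenever $\|\beta_1\|\le\sqrt m\,\lambda$, which has probability at least $\delta^m$. Letting $\lambda\to0$ rules out any larger exponent in Theorem 1.

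**Random signs are needed.** Let $s\ge16$ be even. Add one irrelevant unit column whose coefficient vector is $a=(4/s)\mathbf 1$. The Gram matrix is within $4/\sqrt s$ of the identity in spectral norm, and $\delta_{S^c}\le2e^{-(1-\gamma)^2s/32}$.

Let half the nonzero rows of $B^*$ equal $(3,1)$ and the other half equal $-(1,3)$. Both tasks have $\langle a,z\rangle=0$, so both Lassos succeed with any slack when $\lambda<1$. However, $\|Z^Ta\|=4/\sqrt5>1$. The block estimator fails for every $\Lambda>0$.

**Under partial overlap, the reference cannot be the separate tasks.** Let $x_1,x_2$ be orthonormal and $x_3=0.8(x_1+x_2)$. Let each task use exactly one of the covariates 1 and 2, with both in use. For small $\lambda$, every separate Lasso succeeds with slack $0.2$. Since $\zeta_1\perp\zeta_2$, we have $\|Z^Ta_3\|=0.8\sqrt2>1$. The block estimator fails for all signs and all $\Lambda>0$.

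The worst-case version of the question in [1] has a similarly negative answer. For a design covariance $\Sigma\succ0$, the sparsity-overlap function $\psi(B)$ of [1] is the spectral norm of $Z^T\Sigma_{SS}^{-1}Z$. Here $S$ and $Z$ are computed from $B$, and we set $\psi(0)=0$.

**Proposition 1.** *Let $K\ge2$. The inequality $\psi(B)\le\max_k\psi(\beta^{(k)})$ holds for every $B$ with columns $\beta^{(1)},\dots,\beta^{(K)}$ if and only if $\Sigma$ is diagonal.*

*Proof.* If $\Sigma$ is diagonal and $\|u\|=1$, the Cauchy–Schwarz inequality gives
$$\sum_i\frac{\langle\zeta_i,u\rangle^2}{\Sigma_{ii}}\le\sum_i\sum_{k:B_{ik}\ne0}\frac{u_k^2}{\Sigma_{ii}}=\sum_ku_k^2\,\psi(\beta^{(k)}).$$
For $\Sigma=I$, this direction appears in [2].

Conversely, suppose that $\Sigma_{il}\ne0$ for some $i\ne l$. Let one task use only $i$, let another use only $l$, and set the other tasks to zero. Each diagonal entry of $\Sigma_{SS}^{-1}$ strictly exceeds the reciprocal of the corresponding variance. So $\psi(B)>\max\{1/\Sigma_{ii},1/\Sigma_{ll}\}$. ∎

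## 5 Discussion

For Gaussian coefficients on a common support, the two phenomena found in [1], absence of harm and a $K$-fold gain, follow from one inequality that needs no assumption on the design beyond (A0). Our results complement those of [1, 2], which allow deterministic coefficients. Section 4 shows that a comparison valid for all designs cannot allow them.

We do not know whether the slack $\gamma$ can be removed from Theorem 1, or whether $C_\gamma$ can be taken polynomial in $1/\gamma$. For the constrained program we obtain an exponent proportional to $K$, and whether the exact exponent $K$ holds there remains open.

## Appendix A: Proof of Theorem 2

Expanding (5) at $t=0$ gives $\mathbb E\langle\zeta_i,u\rangle^2\le1/m$. Summing over an orthonormal basis shows that $m\le K$.

Row $i$ of $\sigma\Omega X_S^TG$ is distributed as $N(0,\sigma^2\Omega_{ii}I_K)$. Outside an event of probability $se^{-t^2/2}$, every such row has norm at most $\sigma\sqrt{\Omega_{ii}}(\sqrt K+t)$. Equation (6) and the signal condition then give $\|U_i\|/\|\beta_i\|\le\eta/(4A)$.

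By Lemma 1, $\|\Delta_i\|\le\eta/(2A)$, so $\|\widehat V_j-V_j\|\le\eta/2$. Lemmas 1 and 7 complete the proof. ∎

We also verify (5) for fixed magnitudes and independent signs. Let $t>0$ and $y_k=|\zeta_{ik}u_k|$. Then $\sum_ky_k\le1$ and $\sum_ky_k^2\le1/m$. The function
$$h(y)=\frac{\log\cosh(ty)}y=t\int_0^1\tanh(xty)\,dx$$
is increasing and concave on $[0,\infty)$, with $h(0)=0$. Apply Jensen's inequality with weights $y_k$, placing any remaining weight at zero:
$$\log\mathbb Ee^{t\langle\zeta_i,u\rangle}=\sum_ky_kh(y_k)\le h\Big(\sum_ky_k^2\Big)\le h(1/m)=m\log\cosh(t/m).$$

## Appendix B: Proof of Theorem 3

We use averaging over directions, as in [10, 11]. By (A0), $N$ is a finite seminorm. Put $F=(N-(1-\gamma))_+^2$.

Suppose that $B^*$ is not the unique solution. By convexity, there is an $H\ne0$ with $XH=0$ and $\langle Z,H_S\rangle\ge\|H_{S^c}\|_{\ell_1/\ell_2}$. By (A0), $H_{S^c}\ne0$, so we may normalize its block norm to one.

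Let $\theta\sim N(0,I_K)$. Then $\mathbb E[\operatorname{sign}(\langle\zeta_i,\theta\rangle)\,\theta]=\sqrt{2/\pi}\,\zeta_i$. Also, $\|H_{S^c}\theta\|_1$ has mean $\sqrt{2/\pi}$ and $L^2$ norm at most one. Hence
$$\begin{aligned}\sqrt{2/\pi}&\le\mathbb E_\theta\langle\operatorname{sign}(Z\theta),H_S\theta\rangle\le\mathbb E_\theta\big[N(\operatorname{sign}(Z\theta))\,\|H_{S^c}\theta\|_1\big]\\&\le(1-\gamma)\sqrt{2/\pi}+\big(\mathbb E_\theta F(\operatorname{sign}(Z\theta))\big)^{1/2}.\end{aligned}$$
Failure therefore implies
$$\bar F:=\mathbb E_\theta F(\operatorname{sign}(Z\theta))\ge2\gamma^2/\pi.\tag{9}$$
This is impossible if $\delta_0=0$, so assume $\delta_0>0$.

*Part (a).* Kahane's inequality [20, Ch. 2] states that $\mathbb P[N>2y]\le4\,\mathbb P[N>y]^2$ for any seminorm $N$ of a uniform sign vector. Put $E_k=\{N>2^k(1-\gamma)\}$. Then
$$\mathbb P[E_k]\le\tfrac14(4\delta_0)^{2^k},\qquad\sqrt F\le\sum_{k\ge0}2^k\mathbf 1_{E_k}.\tag{10}$$
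Taking $L^2$ norms and using $\delta_0\le1/40$ gives $\mathbb EF\le4\delta_0$. For almost every $\theta$, the vector $\operatorname{sign}(Z\theta)$ is uniform, so $\mathbb E\bar F\le4\delta_0$. Markov's inequality and (9) prove (a).

*Part (b).* Let $\ell=\log(1/\delta_0)$. Since $4\delta_0\le e^{-\ell/2}$, (10) gives
$$\|N\|_{L^\ell}\le1+\sum_{k\ge0}2^ke^{-2^{k-1}}\le4.$$
Borell's inequality [21] states that $\|N\|_{L^q}\le\sqrt{(q-1)/(\ell-1)}\,\|N\|_{L^\ell}$ for $q\ge\ell>1$. Thus $\|\ell N^2\|_{L^k}\le32(\ell+2k)$ for every integer $k\ge1$. Summing the exponential series,
$$\mathbb Ee^{\ell N^2/700}\le e^{64\ell/700}+\sum_{k\ge0}(128\,\mathrm e/700)^k\le e^\ell.$$
Now $F\le N^2$, and $F$ vanishes outside an event of probability $e^{-\ell}$. The Cauchy–Schwarz inequality gives $\mathbb Ee^{\ell F/1400}\le2$.

If $o_1,\dots,o_K$ are the columns of a Haar orthogonal matrix $O$, then
$$K\bar F=\mathbb E_O\sum_{k=1}^KF(\operatorname{sign}(B_S^*o_k)).$$
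For each fixed $O$, these $K$ sign vectors are independent and uniform. Jensen's inequality therefore gives $\mathbb Ee^{K\ell\bar F/1400}\le2^K$. Together with (9), this proves (b) with $c=1/2200$. ∎
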